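# Convergence of Discontinuous Learning Algorithms with Constant Learning Rates in Dependent Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning with a small constant learning rate when the update jumps as a function of the weights and the training patterns are dependent. The Lipschitz condition in the convergence theorem of Kuan and Hornik is relaxed to allow any difference of monotone maps. We prove that the weights still follow the differential equation of the mean update, in the generalized sense appropriate to discontinuous equations. The patterns may form any stationary ergodic sequence in which no value of one pattern is ruled out or singled out by the others. No Markov property, mixing condition or boundedness is required. Examples show that the assumptions on the update and on the patterns are both needed in some form. Applications are given to back-propagation in rectifier networks and to hebbian feature extraction.

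## 1 Introduction

The behavior of a learning algorithm is usually predicted from its average update. For this to be reliable, the prediction should survive two common features of practice: training patterns are dependent, and rectifiers or quantizers make the update discontinuous in the weights. This paper treats the two together.

Consider the algorithm

$$\theta_{n+1}^\epsilon=\theta_n^\epsilon+\epsilon\,Q(z_n,\theta_n^\epsilon),\tag{1}$$

with weights in $\mathbb R^k$, patterns $z_n$ of common law $\mu$, and learning rate $\epsilon>0$. Its interpolated process and its mean update are

$$\theta^\epsilon(t)=\theta^\epsilon_{\lfloor t/\epsilon\rfloor},\qquad \bar Q(\theta)=\int Q(z,\theta)\,\mu(dz).$$

Kuan & Hornik (1990), building on Kushner (1984), showed that $\theta^\epsilon(\cdot)$ converges weakly to the solution of $\dot\theta=\bar Q(\theta)$ if the patterns are stationary and ergodic and $Q$ is locally Lipschitz in $\theta$.

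Later work on discontinuous updates is of three kinds. In the first, dependence is allowed, but the jumps are smoothed out by the randomness of the patterns, so that some form of continuity holds in the mean. This is already Kushner's setting; see also Bucklew, Kurtz & Sethares (1993), Fort et al. (2016) and Chau et al. (2019). It does not cover a jump which many patterns share, as occurs in a rectifier network with discrete inputs.

In the second, shared jumps are allowed, but the noise is independent or a martingale difference. The limit is then governed by $\bar Q$ alone (Bianchi, Hachem & Schechtman, 2022; Bolte, Le & Pauwels, 2023; Borkar & Shah, 2023).

In the third, both dependence and shared jumps are allowed, but the limit is less precise. Yaji & Bhatnagar (2018), for Markov noise, and Pauwels (2021), for sampling without replacement, fill in the jumps of each $Q(z,\cdot)$ and average the resulting sets. The inclusion so obtained can have rest points where $\bar Q$ is constant and nonzero. Nguyen & Yin (2023) avoid this by assuming that each update is close to the filled-in graph of one fixed function.

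The difficulty is that, near a jump, the side on which the weights lie records information about recent patterns. This information can bias the next update however small $\epsilon$ is. We show that the bias nevertheless disappears in the limit for a large class of updates and of non-mixing environments. To our knowledge, this is the first result giving the limit of the second kind in such generality.

Section 2 states the theorems and shows by examples what their assumptions exclude. Section 3 contains the applications. The theorems are proved in the appendix.

## 2 Convergence to the mean field limit

Since $\bar Q$ may jump, we need the usual generalized solutions.

**Definition.** *Let $K(\theta)$ be the intersection, over $\delta>0$, of the closed convex hulls of $\{\bar Q(\theta'):|\theta'-\theta|<\delta\}$. A (Krasovskii) solution is an absolutely continuous path with*

$$\dot\theta(t)\in K(\theta(t))\quad\text{for almost all }t.\tag{2}$$

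*Filippov solutions are defined in the same way, except that the intersection also runs over all removals of a Lebesgue null set of points $\theta'$.*

If $\bar Q$ is continuous, both notions reduce to the ODE $\dot\theta=\bar Q(\theta)$.

We extend the pattern sequence to all $n\in\mathbb Z$. A map $A$ is *monotone* if $\langle A(\theta)-A(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'$. Our conditions are as follows.

**[B 1]** $\{z_n\}$ is a stationary ergodic sequence of random vectors.

**[B 2]** For each $N$, there are jointly measurable functions $G,A,B$ such that $Q=G+B-A$ for $|\theta|<N$, and on this ball:

- $|G|+|A|+|B|\le M(z)$ for a $\mu$-integrable function $M$;
- $A(z,\cdot)$ and $B(z,\cdot)$ are monotone;
- for each $\eta>0$ there are $\delta>0$ and a measurable $\Delta$ with $\int\Delta(z,\theta)\mu(dz)\le\eta$ and $|G(z,\theta')-G(z,\theta)|\le\Delta(z,\theta)$ whenever $|\theta'-\theta|\le\delta$.

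**[B 3]** The conditional law of $z_0$ given $(z_n)_{n\ne0}$ almost surely has the same null sets as $\mu$.

The requirement on $G$ is Kushner's continuity in the mean. The assumptions of Kuan & Hornik give [B 2] with $A=B=0$. The terms $A$ and $B$ may jump in either direction, on sets common to all patterns. A Lipschitz term can also be placed in $B-A$, since it becomes monotone when a large multiple of $\theta$ is added.

For finitely many patterns, [B 3] is the *finite energy* condition of Newman & Schulman (1981). It concerns null sets only. It holds for a Markov chain with a positive transition density with respect to $\mu$. It holds for *any* stationary ergodic signal observed with independent i.i.d. additive noise of positive density. It also holds for *any* discrete ergodic sequence once each term is independently replaced, with some probability $p>0$, by a draw from $\mu$. In the last two cases the signal may be periodic or have arbitrarily long memory.

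Call a compact set $\Theta$ and a time $T$ *admissible* if all solutions which start in $\Theta$, defined on intervals $[0,T']$ with $T'\le T$, lie in one bounded set. Put

$$d(\theta^\epsilon)=\inf_{\theta(\cdot)}\ \sup_{0\le t\le T}|\theta^\epsilon(t)-\theta(t)|,$$

where the infimum is over the solutions on $[0,T]$ which start in $\Theta$.

**Theorem 1.** *Assume [B 1] and [B 2], and let $(\Theta,T)$ be admissible.*

*(a) If [B 3] holds, then for every $\delta>0$,*

$$\lim_{\epsilon\to0}\ \sup_{\theta_0}\ \mathbf P\{d(\theta^\epsilon)>\delta\}=0,\tag{3}$$

*where $\theta_0$ ranges over all $\Theta$-valued measurable functions of the past patterns $(z_n)_{n<0}$.*

*(b) If $A=B=0$ for all $N$, then [B 3] is not needed. Outside one null set, independent of $(\Theta,T)$, we have $d(\theta^\epsilon)\to0$ uniformly in $\theta_0\in\Theta$.*

Part (b) is essentially classical averaging. It is included because, taken with $\Theta=\{\theta_0\}$, it yields the theorem of Kuan & Hornik. The new assertion is (a). If (2) has a unique solution from a fixed $\theta_0$, then (a) gives uniform convergence to that solution in probability. In particular, the classical ODE limit holds when only the *mean* update is locally Lipschitz. By stationarity, (3) also applies to any later time window, on the event that the weights begin it in $\Theta$.

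With random initial weights, the values of $Q$ on the jump sets no longer matter.

**Theorem 2.** *Assume [B 1] and [B 3]. Assume [B 2] with $G=0$, where for each $z$ the identity $Q=B-A$ is required only for almost all $\theta$. Define admissibility and $d$ by means of Filippov solutions, and let $(\Theta,T)$ be admissible. Let $\theta_0\in\Theta$ have a density and be independent of the patterns. Then $d(\theta^\epsilon)\to0$ in probability as $\epsilon\to0$ outside a countable set which depends only on $Q$ and $\mu$.*

We do not claim that [B 2] and [B 3] are necessary. However, their most natural relaxations are false.

**Example 1.** *It does not suffice to condition on the past in [B 3], even under exponential mixing.* Let $k=1$, $z\in\{0,1\}$, and

$$Q(1,\theta)=1+2\cdot\mathbf 1\{\theta\ge0\},\qquad Q(0,\theta)=-\mathbf 1\{\theta\ge0\}.$$

Then [B 2] holds. Define a Markov chain on $\{-1,0,1,\dots\}$ by $s_{n+1}=s_n+Q(z_n,s_n)$, where $z_n=1$ with conditional probability $2/3$ if $s_n=-1$, and $1/6$ otherwise. The chain is irreducible and aperiodic, with bounded steps. Its drift is $2/3$ at $-1$ and $-1/3$ elsewhere. It is therefore geometrically ergodic, and we take its stationary version.

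Balancing the drifts gives $\mathbf P\{s_n=-1\}=1/3$. Hence $\mu\{1\}=1/3$ and $\bar Q\equiv1/3$. Given the past, each pattern has probability at least $1/6$.

Now let $\theta_0<0$. Induction shows that $\lfloor\theta_n^\epsilon/\epsilon\rfloor\le s_n$ for all $n$. Indeed, the two sides receive the same increment unless $\theta_n^\epsilon<0\le s_n$, and in that case the inequality is preserved by inspection. Since $\epsilon\max_{n\le T/\epsilon}s_n\to0$, no limit path ever becomes positive. The ODE, however, has the solution $\theta_0+t/3$.

**Example 2.** *Monotonicity cannot be replaced by bounded variation.* Let $z_n=\pm1$ be a symmetric Markov chain with $\mathbf Ez_0z_1=r\in(0,1)$, so that [B 3] holds. Let $k=2$, $\theta_0=0$, $\operatorname{sgn}0=0$, and

$$Q(z,\theta)=(z-\operatorname{sgn}\theta^{(1)},\ z\operatorname{sgn}\theta^{(1)}).$$

The first weight equals $\epsilon z_{n-1}$ at each time $n\ge1$. The second therefore has the limit path $rt$, although the second component of $\bar Q$ vanishes identically.

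## 3 Applications

### 3.1 Back-Propagation in Rectifier Networks

Let $F(x,\theta)$ be the output of a feedforward network of any depth, built from weighted sums with biases, maxima, and continuous piecewise linear activations with finitely many pieces. For $z=(x,y)$ put

$$\varphi(z,\theta)=\tfrac12|y-F(x,\theta)|^2,\qquad\Phi(\theta)=\mathbf E\,\varphi(z_0,\theta).$$

Let $Q$ be any measurable update such that, for each $z$, $Q(z,\theta)=-\nabla\varphi(z,\theta)$ for almost all $\theta$. Back-propagation has this property for any choice of the derivatives at the kinks (Bolte & Pauwels, 2021). Write $\partial\Phi$ for Clarke's generalized gradient.

**Corollary 1.** *Assume [B 1], [B 3] and $\mathbf E|z_0|^2<\infty$. Let $\theta_0$ be bounded, have a density, and be independent of the patterns. Then, for every $T$, the uniform distance on $[0,T]$ from $\theta^\epsilon(\cdot)$ to the set of solutions of*

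$$\dot\theta\in-\partial\Phi(\theta)$$

*tends to zero in probability as $\epsilon\to0$ outside a countable set.*

For the proof we use the calculus of differences of convex functions (Hartman, 1959). Say that $f$ has *size* at most $s$ on $\{|\theta|<N\}$ if $f=f_1-f_2$ with $f_1,f_2$ convex, bounded by $s$, and $s$-Lipschitz. Sizes are subadditive under sums. The identity

$$\max(f,g)=\max(f_1+g_2,\ g_1+f_2)-(f_2+g_2)$$

shows that the same holds for maxima, up to a constant factor. After adding a constant we may take $f_1,f_2\ge0$, and then

$$f^2=2f_1^2+2f_2^2-(f_1+f_2)^2$$

is a difference of convex functions. By polarization and scaling, the size of a product is at most a constant times the product of the sizes.

It follows that each output has size $O(1+|x|)$ and that $\varphi(z,\cdot)$ has size $O(1+|z|^2)$. The decompositions are measurable in $z$. Measurable subgradients of the two convex parts supply $A$ and $B$ in Theorem 2.

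Next, $\bar Q=-\nabla\Phi$ almost everywhere, so the Filippov set is $-\partial\Phi$ (Clarke, 1983, theorem 2.5.1). The chain rule for convex functions, applied to the two convex parts of $\Phi$, gives $\frac d{dt}\Phi(\theta(t))=-|\dot\theta(t)|^2$ almost everywhere along solutions. Thus $|\theta(t)-\theta(0)|^2\le t\,\Phi(\theta(0))$, and every $(\Theta,T)$ is admissible. This proves the corollary.

For independent patterns this conclusion is due to Bianchi, Hachem & Schechtman (2022), who allow a wider class of losses. To see what is gained over averaging the filled-in updates, take $F=\max(\theta,\theta/2)$ with equally likely targets $5$ and $-3$. At $\theta=0$ the averaged set is $[-1/4,7/4]$, which permits learning to stop there. The set in Corollary 1 is $[1/2,1]$, which does not.

### 3.2 Hebbian Feature Extraction with Discontinuous Nonlinearities

Let $W$ be a weight matrix, let a prime denote transposition, and consider

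$$Q(x,W)=\psi(Wx)\,x'+\Lambda(W).$$

Here $\psi$ is a function of bounded variation applied to each output, such as a quantizer or a window function. The term $\Lambda$ is locally Lipschitz and describes normalization and lateral interaction. It need not be a gradient.

**Corollary 2.** *If $\{x_n\}$ satisfies [B 1] and [B 3] and $\mathbf E|x_0|<\infty$, then the conclusions of Theorem 1(a) and Theorem 2 hold for this algorithm.*

Indeed, write $\psi=\psi_1-\psi_2$ with $\psi_1,\psi_2$ bounded and nondecreasing. The maps $W\mapsto\psi_i(Wx)x'$ are monotone and of order $|x|$. On a ball where $\Lambda$ has Lipschitz constant $L$, take $A=\psi_2(Wx)x'+LW$ and $B=\psi_1(Wx)x'+\Lambda(W)+LW$.

## Appendix – Proofs of the theorems

The main step is the Proposition below. We choose a counterexample in which the local range of the mean of $A+B$ is as small as possible, in the spirit of the dimension reduction of Federer (1970). It is then destroyed by resampling a finite block of patterns. This use of finite energy is borrowed from percolation theory (Burton & Keane, 1989).

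Fix $N$ and the decomposition in [B 2], and set $Q=0$ for $|\theta|\ge N$. Put $H=A+B$. Let $\bar H$ and $\bar M$ be the $\mu$-means of $H$ and $M$. We work on the two-sided sequence space with shift $\sigma$, and $\mathcal F_t$ is generated by $(z_s)_{s<t}$. Until the proof of Theorem 1 we assume [B 1] to [B 3].

Condition [B 3] is used through two consequences.

**(F1)** For $t\ge0$, the joint law of $(z_s)_{s<0}$ and $z_t$ is absolutely continuous with respect to the product of their laws.

**(F2)** Let $\mathbf P_b$ be the law obtained by replacing $z_0,\dots,z_{b-1}$ with independent draws from $\mu$. Then $\mathbf P_b\ll\mathbf P$.

The first follows by taking marginals. For the second, [B 3] covers the replacement of one coordinate, and such a replacement preserves the relation $\ll$. We use absolute continuity in its uniform form: events of small measure under the dominating law have small measure under the other.

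A *start* is an $\mathcal F_0$-measurable random pair $(\epsilon,\theta_0)$ with $\epsilon>0$. We write $\theta_t$ for the resulting iterates, and

$$Y_n=(\theta_n-\theta_0)/\epsilon=\sum_{t<n}Q(z_t,\theta_t).$$

A family of random sequences $(R_l)_{l\ge0}$, indexed by the starts, is *negligible* if, for each $\eta>0$, the variables $\sup_l(|R_l|-\eta l)$ are bounded in probability, uniformly over the family. In that case $\max_{l\le n}|R_l|/n\to0$ in probability, again uniformly.

**Lemma.** *Let $S$ be a Borel set of pairs, and let $f$ be measurable with $|f(z,\theta)|\le M(z)+\bar M$. Suppose that, for some $m\ge1$ and $\lambda\in\mathbb R$,*

$$\mathbf E\sum_{t<m}f(z_t,\theta_t)\ge\lambda m\quad\text{for every start in }S.$$

*Then there are a stationary integrable sequence $\zeta_t\ge0$ and a negligible family $R$, with $R_0=0$, such that for every start, in $S$ or not, almost surely*

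$$f(z_t,\theta_t)\ge\lambda-\zeta_t\mathbf 1\{(\epsilon,\theta_t)\notin S\}+R_{t+1}-R_t,\qquad t\ge0.$$

*Proof.* Write $f_t=f(z_t,\theta_t)$ and put

$$\bar f_t=\frac1m\sum_{r<m}f_{t+r},\qquad J_t=\frac1m\sum_{r<m}\bigl(M(z_{t+r})+\bar M\bigr),\qquad d_t=\sum_{r<m}\Bigl(1-\frac{r+1}m\Bigr)f_{t+r}.$$

Then $f_t=\bar f_t+d_t-d_{t+1}$, $|\bar f_t|\le J_t$ and $|d_t|\le mJ_t$.

Let $\xi$ be the essential infimum of $\mathbf E[\bar f_0\mid\mathcal F_0]$ over all starts in $S$, or $\xi=\lambda$ if $S$ is empty. Starts can be pasted together along sets of $\mathcal F_0$. The family is therefore directed downward, and $\mathbf E\xi\ge\lambda$. Put $\xi_t=\xi\circ\sigma^t$.

Shifted back by $t$, the pair $(\epsilon,\theta_t)$ is again a start. Hence $\mathbf E[\bar f_t\mid\mathcal F_t]\ge\xi_t$ on the event that this pair lies in $S$. The asserted inequality follows with $\zeta_t=|\xi_t|+\mathbf E[J_t\mid\mathcal F_t]$ and

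$$R_l=d_0-d_l+\sum_{t<l}(\xi_t-\mathbf E\xi)+\sum_{t<l}\bigl(\bar f_t-\mathbf E[\bar f_t\mid\mathcal F_t]\bigr).$$

All terms but the last are negligible by the ergodic theorem. In the last, split $\bar f_t$ according as $J_t>L$ or $J_t\le L$. The first part is dominated by the partial sums of a stationary ergodic sequence which does not depend on the start and has mean $2\mathbf E[J_0;J_0>L]$. Choose $L$ to make this mean less than $\eta/2$. The second part consists of bounded martingale differences along each residue class modulo $m$. By Azuma's inequality, its sum exceeds $\eta l/2$ in absolute value with probability exponentially small in $l$, uniformly over starts. ∎

Now fix an open ball $U\subset\{|\theta|<N\}$, a vector $u$ with $|u|\le1$, and a number $c$ such that

$$\langle u,\bar Q(\theta)\rangle\ge c\quad\text{on }U.$$

Let $C_0$ be the closed ball of radius $\bar M$ about the origin. It contains all values of $\bar H$. For a nonempty compact convex $C\subset C_0$ and $0<\tau\le1/2$, let $S(C,\tau)$ consist of the pairs $(\epsilon,\theta)$ with $0<\epsilon\le\tau$ such that:

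- the open ball of radius $\epsilon/\tau$ about $\theta$ lies in $U$;
- $\operatorname{dist}(\bar H,C)\le\tau$ throughout that ball.

These sets are relatively closed, and they shrink as $\tau$ decreases. For a start in $S(C,\tau)$ with $\tau\le1/4$, let $\nu$ be the first $t$ with $|Y_t|>\tau^{-1/2}$. Then

$$(\epsilon,\theta_t)\in S(C,2\tau)\ \text{ for }t<\nu,\qquad\mathbf P\{\nu\le n\}\le n\bar M\sqrt\tau.\tag{4}$$

The same holds under $\mathbf P_b$.

Define the *speed* $v(C)$ as the supremum of all $\lambda$ for which

$$\lim_{n\to\infty}\ \lim_{\tau\to0}\ \sup_{\text{starts in }S(C,\tau)}\mathbf P\{\langle u,Y_n\rangle<\lambda n\}=0,$$

an empty supremum of probabilities being zero. Clearly $v(C)\ge v(C_0)\ge-\bar M$.

Suppose that $\lambda<v(C_i)$ for finitely many sets $C_i$. The variables $Y_n/n$ are uniformly integrable, being dominated by the averages of $M(z_t)$. Splitting a start according to the set in which it lies, we find $m$ and $\tau_1$ such that

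$$\mathbf E\langle u,Y_m\rangle\ge\lambda m\quad\text{for every start in }\bigcup_iS(C_i,\tau_1).\tag{5}$$

The Lemma therefore applies to this union, with $f=\langle u,Q\rangle$.

**Proposition.** $v(C_0)\ge c$.

*Proof.* Suppose that $v_0=v(C_0)<c$.

*Step 1: a minimal set.* Let $\lambda<v(C)$, and take $\tau_1$ from (5). If $C'$ is within Hausdorff distance $\tau_1/2$ of $C$, then $S(C',2\tau)\subset S(C,\tau_1)$ for small $\tau$. By (4) and the Lemma, $v(C')\ge\lambda$. Thus $v$ is lower semicontinuous.

By Blaschke's selection theorem, the sets of speed $v_0$ form a compact family. Let $C$ be a member of least mean width. Every nonempty proper compact convex subset of $C$ then has speed greater than $v_0$. Let $V$ be the linear span of $C-C$, let $\Pi$ be the orthogonal projection onto $V$, and put $w=u-\Pi u$.

*Step 2: critical times.* Suppose first that $V\ne\{0\}$. Choose $h\in C$ and $a>0$ such that $h+x\in C$ for all $x\in V$ with $|x|\le3a$. Let $\mathcal E$ be a finite symmetric $a/(2\bar M)$-net of the unit sphere of $V$. The sets

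$$C_e=\{q\in C:\langle q-h,e\rangle\le2a\},\qquad e\in\mathcal E,$$

are nonempty proper subsets of $C$. If $V=\{0\}$, let $\mathcal E$ be empty.

Choose $\kappa>0$ such that $v_0+8\kappa$ is less than $c$ and less than every $v(C_e)$. Take $\tau_1$ from (5), with $\lambda=v_0+8\kappa$. Call $t$ *critical* if $(\epsilon,\theta_t)\notin\bigcup_eS(C_e,\tau_1)$. By the Lemma, for every start and all $i\le j$,

$$\langle u,Y_j-Y_i\rangle\ge(v_0+8\kappa)(j-i)-\sum_{i\le t<j}\zeta_t\mathbf 1\{t\text{ critical}\}-\rho_i-\rho_j,\tag{6}$$

where $\rho\ge0$ is negligible and $\rho_0=0$.

We claim that there is a constant $r_0$ such that, for all small $\tau$, all starts in $S(C,\tau)$ and all pattern sequences,

$$|\Pi(Y_j-Y_i)|\le r_0\quad\text{if }i,j<\nu\text{ are both critical}.\tag{7}$$

Put $y=Y_j-Y_i$. We may assume that $\Pi y\ne0$ and $2\tau\le\min(\tau_1,a)$. Choose $e\in\mathcal E$ within $a/(2\bar M)$ of $\Pi y/|\Pi y|$.

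Since $i$ is critical, (4) gives a point $x$ within $\epsilon/\tau_1$ of $\theta_i$ such that $\bar H(x)$ is within $2\tau$ of $C$ but farther than $\tau_1$ from $C_e$. Its nearest point in $C$ lies outside $C_e$, so $\langle\bar H(x)-h,e\rangle\ge a$. Likewise, there is $x'$ within $\epsilon/\tau_1$ of $\theta_j$, with $\bar H(x')$ within $2\tau$ of $C$ and $\langle\bar H(x')-h,e\rangle\le-a$.

The vector $q=\bar H(x')-\bar H(x)$ thus satisfies $\langle q,e\rangle\le-2a$, $|q|\le2\bar M$ and $|q-\Pi q|\le4\tau$. Since $\bar H$ is monotone and $|y|\le2\tau^{-1/2}$,

$$0\le\langle q,x'-x\rangle/\epsilon\le-a|\Pi y|+8\sqrt\tau+4\bar M/\tau_1.$$

This proves (7).

*Step 3: motion in the direction $w$.* Let $|\theta'-\theta|\le r$ and $s>0$, with $\theta$, $\theta'$ and $\theta\pm sw$ in $U$. Monotonicity, applied to $\theta'$ and each of $\theta\pm sw$, gives

$$\langle w,A(z,\theta-sw)\rangle-2M(z)r/s\le\langle w,A(z,\theta')\rangle\le\langle w,A(z,\theta+sw)\rangle+2M(z)r/s.$$

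At $\theta'=\theta$ this holds without the error terms, and the same is true for $B$. Consequently,

$$|\langle w,(B-A)(z,\theta')-(B-A)(z,\theta)\rangle|\le\langle w,H(z,\theta+sw)-H(z,\theta-sw)\rangle+4M(z)r/s.$$

For $(\epsilon,\theta)\in S(C,\tau)$, take $r=\epsilon\tau^{-1/2}\le\sqrt\tau$ and $s=\epsilon/(2\tau)$. Since $\langle w,\cdot\rangle$ is constant on $C$, the right side has $\mu$-mean at most $2\tau+8\bar M\sqrt\tau$. Adding the bound for $G$, we obtain

$$|\langle w,Q(z,\theta')-Q(z,\theta)\rangle|\le\Delta_\tau(z,\epsilon,\theta)\quad\text{for }|\theta'-\theta|\le\epsilon\tau^{-1/2},\tag{8}$$

where $\int\Delta_\tau\,d\mu\to0$ as $\tau\to0$, uniformly on $S(C,\tau)$. In particular, for small $\tau$ and starts in $S(C,\tau)$,

$$|\langle w,\bar Q(\theta_t)\rangle-\beta|\le\kappa\ \text{ for }t<\nu,\qquad\text{where }\beta=\langle w,\bar Q(\theta_0)\rangle.\tag{9}$$

By (F1), the conditional law of $z_0$ given $\mathcal F_0$ has a jointly measurable $\mu$-density $p(z)$. It satisfies $\mathbf Ep(z)=1$ for $\mu$-almost all $z$. Conditioning the $t$-th term on $\mathcal F_t$, we have for every start

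$$\Bigl|\mathbf E\,\frac1m\sum_{t<m}\bigl(Q(z_t,\theta_0)-\bar Q(\theta_0)\bigr)\Bigr|\le\int M(z)\,\mathbf E\Bigl|\frac1m\sum_{t<m}p(z)\circ\sigma^t-1\Bigr|\,\mu(dz).$$

The right side tends to zero by the $L^1$ ergodic theorem and dominated convergence. Fix $m$ so that it is at most $\kappa/2$.

By (F1), for each $t<m$ we have $\Delta_\tau(z_t,\epsilon,\theta_0)\to0$ in probability as $\tau\to0$, uniformly over starts in $S(C,\tau)$. By (4), (8) and domination by $M+\bar M$, we may therefore replace $\theta_0$ by $\theta_t$ in the $w$-component of the last expectation, at a cost tending to zero.

Hence, for some $\tau_2$, the Lemma applies to $S(C,\tau_2)$ with $\lambda=-\kappa$ and both of the functions $f=\pm\langle w,Q-\bar Q\rangle$. After enlarging $\rho$, we obtain for every start

$$\Bigl|\langle w,Y_j-Y_i\rangle-\sum_{i\le t<j}\langle w,\bar Q(\theta_t)\rangle\Bigr|\le\kappa(j-i)+\rho_i+\rho_j,\tag{10}$$

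provided that $(\epsilon,\theta_t)\in S(C,\tau_2)$ for $i\le t<j$. From now on $2\tau\le\tau_2$, so that this proviso holds before time $\nu$.

*Step 4: escape.* We claim that for each $\eta>0$ there are $b$ and $\delta>0$ with the following property. Let $n\ge b$, and let $\tau$ be small enough, depending on $n$. Take a start in $S(C,\tau)$ and an event $\Gamma\in\mathcal F_0$ with $\mathbf P(\Gamma)\ge\eta$, on which time $0$ is critical and $\beta<v_0+5\kappa$. Then

$$\mathbf P\bigl(\Gamma\cap\{\text{no time in }[b,n]\text{ is critical}\}\bigr)\ge\delta.\tag{11}$$

To prove this, run the algorithm with the first $b$ patterns replaced by independent draws from $\mu$. Put

$$D=\Bigl|Y_b-\sum_{t<b}\bar Q(\theta_t)\Bigr|.$$

The vector inside is now a sum of dominated martingale differences. By the truncation argument in the Lemma, $D/b\to0$ in probability, uniformly over starts.

Condition on the $b$ new draws. Then $(\epsilon,\theta_b)$ is a function of the original patterns before time $0$, and the later iterates are driven by the original $z_b,z_{b+1},\dots$. After a shift by $b$, this is a start under $\mathbf P$. Thus (6) and (10) hold from time $b$ on, with an error sequence $\tilde\rho$ whose bounds in probability depend neither on $b$ nor on the new draws.

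Suppose that $\Gamma$ occurs, that $\nu>n$, and that $j$ is the first critical time in $[b,n]$. Use $\langle u,\bar Q\rangle\ge c$ before time $b$, and (6) afterwards. This gives

$$\langle u,Y_j\rangle\ge(v_0+8\kappa)j-D-\tilde\rho_{j-b}.$$

On the other hand, times $0$ and $j$ are both critical. By (7), (9) and (10),

$$\langle u,Y_j\rangle\le r_0+\langle w,Y_j\rangle\le r_0+(v_0+7\kappa)j+D+\tilde\rho_{j-b}.$$

Together these imply

$$\kappa b\le r_0+2D+2\sup_l(\tilde\rho_l-\kappa l/2).$$

Choose $b$ so large that this has probability at most $\eta/4$, for all starts. For small $\tau$, (4) gives $\mathbf P_b\{\nu\le n\}\le\eta/4$. The event in (11) then has $\mathbf P_b$-probability at least $\eta/2$. Now (F2) supplies $\delta$, depending only on $b$ and $\eta$.

*Step 5: the contradiction.* Take a start in $S(C,\tau)$ and work on $\{\nu>n\}$. Limits are taken in the order used to define $v$, uniformly over starts.

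Consider first the event $\{\beta\ge v_0+4\kappa\}$. If no time in $[0,n]$ is critical, apply (6). Otherwise let $i$ and $j$ be the first and last critical times in $[0,n]$. Apply (7), (9) and (10) between $i$ and $j$, and apply (6) on the two remaining intervals. In either case,

$$\langle u,Y_n\rangle\ge(v_0+2\kappa)n-r_0-6\max_{t\le n}\rho_t-\max_{t\le n}\zeta_t.$$

The error terms are $o(n)$ in probability.

For the complementary event, put

$$\Gamma_t=\{\beta<v_0+4\kappa,\ t<\nu,\ t\text{ critical}\}\in\mathcal F_t,\qquad 0\le t<n.$$

Suppose that $\mathbf P(\Gamma_t)\ge\eta$. By (4) and (9), Step 4 applies after a shift by $t$, with $2\tau$ in place of $\tau$; outside $\Gamma_t$ we redefine the start as any fixed pair in $S(C,2\tau)$. So, with probability at least $\delta$, the event $\Gamma_t$ occurs and no time in $[t+b,t+n]$ is critical.

At most $b$ of these last events can occur together, because any two that do have indices less than $b$ apart. Hence at most $b/\delta$ indices satisfy $\mathbf P(\Gamma_t)\ge\eta$. For every $L>0$ it follows that

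$$\frac1n\,\mathbf E\sum_{t<n}\zeta_t\mathbf 1_{\Gamma_t}\le L\Bigl(\eta+\frac b{\delta n}\Bigr)+\mathbf E[\zeta_0;\zeta_0>L].$$

Since $L$ and $\eta$ are arbitrary, the sum over critical times in (6) is $o(n)$ in probability on $\{\beta<v_0+4\kappa\}$.

The two cases and (4) give $v(C)\ge v_0+\kappa$. This contradicts the choice of $C$. ∎

**Proof of Theorem 1.** Choose $N$ so that the solutions in the definition of admissibility stay in $\{|\theta|<N-1\}$, and truncate $Q$ as above. Take any $\epsilon_i\to0$ and any permitted initial values.

Almost surely, $\epsilon\sum_{j<t/\epsilon}M(z_j)\to\bar Mt$ uniformly on $[0,T]$. Hence every subsequence of the interpolated paths has a further subsequence converging uniformly to a Lipschitz path $x$ with $x(0)\in\Theta$.

It suffices to show that $x$ satisfies (2) while $|x|<N$. For then $x$ cannot reach norm $N-1$, so it is a solution on all of $[0,T]$, and the truncation is eventually inactive. To obtain (3), it suffices to do this almost surely along a subsequence of the given $\epsilon_i$.

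(a) Consider the countably many choices of $U,u,c$ as above and of $\lambda<c$, all with rational data. For each choice, the Proposition, (5) and the Lemma provide $\tau$ and a negligible $R$ such that

$$\langle u,\theta_j-\theta_l\rangle\ge\lambda\epsilon(j-l)+\epsilon(R_j-R_l)$$

whenever $\epsilon\le\tau$ and the balls of radius $\epsilon/\tau$ about $\theta_l,\dots,\theta_{j-1}$ lie in $U$.

Pass to a subsequence along which $\epsilon_i\max_{l\le T/\epsilon_i}|R_l|\to0$ almost surely, for all these choices. Every limit path then satisfies

$$\langle u,x(t)-x(s)\rangle\ge c(t-s)\quad\text{whenever }x([s,t])\subset U.$$

Suppose that $|x(t)|<N$ and that $\dot x(t)$ exists and lies outside $K(x(t))$. Strict separation yields rational $U,u,c$ with $x(t)\in U$ and $\langle u,\dot x(t)\rangle<c\le\langle u,\bar Q\rangle$ on $U$. This contradicts the last display.

(b) For each rational $\eta>0$, cover $\{|\theta|<N\}$ by countably many open balls $U$ contained in it. Take their radii at most the $\delta$ of [B 2], and call their centers $\theta_U$. Apply the ergodic theorem to $M$ and to all the functions $Q(\cdot,\theta_U)$ and $\Delta(\cdot,\theta_U)$, for all integers $N$. Outside one null set, every limit path satisfies

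$$|x(t)-x(s)-(t-s)\bar Q(\theta_U)|\le\eta(t-s)\quad\text{whenever }x([s,t])\subset U.$$

Since $|\bar Q-\bar Q(\theta_U)|\le\eta$ on $U$, we obtain $\dot x=\bar Q(x)$ almost everywhere while $|x|<N$. ∎

**Proof of Theorem 2.** We first choose a convenient version of $Q$. Let $A$ be bounded and monotone near $\theta$, and let $P$ be the compact set of cluster points of $A(\theta')$ as $\theta'\to\theta$. By monotonicity, every cluster point of $A(\theta+rw)$ as $r\downarrow0$ maximizes $\langle\cdot,w\rangle$ on $P$. This maximizer is unique for almost every $w$, because the support function of $P$ is differentiable almost everywhere.

Hence the averages of $A$ over small balls about $\theta$ converge, at every $\theta$, to a limit $A^*(\theta)$. The map $A^*$ is monotone, being a limit of averages of translates of $A$. It equals $A$ almost everywhere, by Lebesgue's differentiation theorem.

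The corresponding limit $Q^*=B^*-A^*$ does not depend on $N$ and satisfies [B 2] everywhere. By dominated convergence, its mean is the limit of the ball averages of $\bar Q$. So every Krasovskii solution for $Q^*$ is a Filippov solution for $Q$. Theorem 1(a), applied conditionally on $\theta_0$, proves the assertion for the algorithm with update $Q^*$.

It remains to show that the two algorithms agree almost surely. Here we follow Bianchi, Hachem & Schechtman (2022). A monotone map on an open set is differentiable almost everywhere (Mignot, 1976), and hence so is $Q^*(z,\cdot)$. For given $(z,\theta)$, the matrix $I+\epsilon D_\theta Q^*(z,\theta)$ is singular for at most $k$ values of $\epsilon$. Consequently, only countably many $\epsilon$ make it singular on a set of positive measure under the product of $\mu$ and a Gaussian law.

For any other $\epsilon$ and $\mu$-almost every $z$, the map $\theta\mapsto\theta+\epsilon Q^*(z,\theta)$ has an invertible derivative almost everywhere. Its set of differentiability is a countable union of sets on which it is Lipschitz. By the area formula, preimages of null sets are therefore null (Federer, 1969, sections 3.1.8 and 3.2.5).

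Conditionally on the whole pattern sequence, every iterate of the $Q^*$ algorithm thus has a density. So $Q(z_n,\theta_n)=Q^*(z_n,\theta_n)$ almost surely for all $n$, and the two algorithms coincide. ∎
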